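# A stable risk of diagnosis permits efficient estimation when covariate censoring depends on both time of diagnosis and past outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of decline before diagnosis regress a clinical measure on a time of diagnosis that is usually right-censored. Available estimators let study exit depend on the time of diagnosis or on the measure, but not freely on both. We allow both, in a study with scheduled visits where diagnoses are ascertained through the interval after each attended visit. Exit may depend arbitrarily on the time of diagnosis and on all measurements already taken. In return we assume, along with positivity and overlap, that the risk of diagnosis is the same unknown function of the current measurement at every visit. An explicit formula then identifies the joint distribution of the measurements and the time of diagnosis over the study period, with no completeness condition. Under boundedness and smoothness conditions, we construct root-$n$, asymptotically normal estimators of the survival curve and the curve of decline. They require neither a model for the exit mechanism nor any smoothness of it, and they are semiparametrically efficient when exit is possible at every visit. The disease process needs Hölder smoothness above half the dimension of the history; below that threshold no estimator attains the root-$n$ rate uniformly. If the disease process is also a time-homogeneous Markov chain, two visits give root-$n$ estimation at any fixed horizon beyond follow-up.

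## 1 Introduction

A trial in Huntington disease can detect slowing only in patients who would otherwise decline during the trial. Finding those patients requires knowing how a clinical measure $Y$ changes with the time $X$ that remains until diagnosis. Most participants in observational studies leave, at a time $C$, before they are diagnosed. Hence $X$ is a right-censored covariate, and estimates of decline rest on an assumption about why patients leave.

Three assumptions are in use, each conditional on baseline covariates $Z$. The first is that exit is unrelated to both $X$ and $Y$ (Lee et al. 2024). The second lets exit depend on the observed measurements but not further on $X$ (Robins & Rotnitzky 1992, Matsouaka & Atem 2020). The third lets exit depend on $X$ but not further on $Y$. It justifies complete case analysis (Ashner & Garcia 2023) and underlies the SPIRE estimator of Zhang et al. (2025). Their aim was consistency and efficiency without a model for exit, and their assumption $C\perp Y\mid X,Z$ is the starting point of this paper.

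A patient may well leave because diagnosis is near and also because an earlier test result was discouraging. All three assumptions then fail. Scharfstein et al. (2001) allowed both kinds of dependence, but treated the dependence on $X$ as a sensitivity parameter because the data do not determine it (see also Tsiatis 1975). Point identification under dependent censoring has mostly come from two sources. One is a copula model (Czado & Van Keilegom 2023, Tedesco 2026). The other is a shadow variable or proxy (D'Haultfœuille 2010, Ying 2022, Díaz 2026), which leads to completeness conditions and integral equations of the first kind.

We take a different route. Suppose the risk of diagnosis depends on a patient's current condition and not on how long ago she enrolled. That risk can be learned in the first interval of the study, before anyone has left. Patients diagnosed right after a later visit are a risk-weighted sample of all undiagnosed patients with the same earlier history, *including those who have left*. Dividing by the risk undoes the weighting, and the probability of remaining in the study cancels.

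We assume this stability, ascertainment of diagnoses through the interval after each attended visit, positivity and overlap. We then prove the following.

- The disease process over the study period is identified when exit depends arbitrarily on the time of diagnosis and on past measurements (Theorem 1).
- Under boundedness conditions and smoothness of the disease process alone, one estimator is root-$n$ consistent for all these exit mechanisms. It is efficient whenever exit is possible at every visit (Theorem 2).
- The smoothness threshold in Theorem 2 cannot be lowered (Theorem 3).
- For a time-homogeneous Markov disease process, Theorem 2 extends to every fixed horizon beyond follow-up (Theorem 4).

Several ingredients are borrowed. Inverse weighting of a biased sample is classical (Vardi 1985). Hazards that depend only on a current marker appear in Nielsen (1999), and identification from the start of follow-up in Heckman & Honoré (1989). The estimator combines sequential regression (Bang & Robins 2005), balancing weights (Hirshberg & Wager 2021) and multiple sample splits (Newey & Robins 2018). The lower bound adapts the mixtures of Robins et al. (2009). To our knowledge, the identification formula and the resulting theory for this class of exit mechanisms are new.

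## 2 Recovering the disease process from diagnosed patients

### 2.1 Model assumptions and identifiability

Visits are scheduled at times $t=0,\dots,T-1$, where $T\ge2$. The time of diagnosis $X$ takes values in $\{1,2,\dots\}$, and $X=t+1$ means diagnosis in the interval after visit $t$. The measurement $Y_t$, possibly a vector, is defined when $X>t$. Write $H_t=(Y_0,\dots,Y_t,Z)$.

The exit time $C\in\{1,\dots,T\}$ is the first visit that the patient would miss, and $C=T$ marks the end of the study. With $W=\min(X,C)$ and $\Delta=I(X\le C)$, we observe $n$ independent copies of $(W,\Delta,H_{W-1})$. This observation scheme contains a design requirement: after each attended visit, we learn whether diagnosis occurred in the next interval. A telephone call or record linkage could supply this information. In particular, every diagnosis in the first interval is recorded.

Let $N_t=\Delta I(W=t+1)$ indicate a recorded diagnosis right after visit $t$. We make three assumptions.

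**(A1) Exit.** For $1\le t<T$, $\ \mathrm{pr}(\Delta=1\mid X=t+1,H_t)=\pi_t(H_{t-1})>0$.

**(A2) Stable risk.** For $0\le t<T$, $\ \mathrm{pr}(X=t+1\mid X>t,H_t)=\kappa(Y_t,Z)\in(0,1)$.

**(A3) Overlap.** For $1\le t<T$, the law of $(Y_t,Z)$ given $X>t$ is absolutely continuous with respect to the law of $(Y_0,Z)$.

The functions $\pi_t$ and $\kappa$ are unknown. Apart from positivity, (A1) holds for every mechanism of the form
$$
\mathrm{pr}(C=c\mid X,H_{X-1})=g_c(X,H_{c-1}),\qquad c<X, \tag{1}
$$
because then $\pi_t=1-\sum_{c\le t}g_c(t+1,H_{c-1})$. The functions $g_c$ are arbitrary. Thus (1) contains the longitudinal versions of all three assumptions in Section 1, and it allows any interaction between $X$ and past measurements. It excludes dependence on measurements not yet taken, beyond what $X$ and the past explain.

Let $p_t(dy\mid H_{t-1})$ be the law of $Y_t$ given $X>t$ and $H_{t-1}$. This law describes progression in the whole cohort and is left unspecified. Let $Q_t(dy\mid H_{t-1})$ be the observable law of $Y_t$ given $N_t=1$ and $H_{t-1}$. Put
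$$
\kappa_t=\kappa(Y_t,Z),\qquad \nu_t(H_{t-1})=E(1/\kappa_t\mid N_t=1,H_{t-1}).
$$
To reach beyond the study period, and only for that purpose, we use one more assumption.

**(A4) Markov progression.** Assumptions (A2) and (A3) hold for all $t$, and $p_t(\cdot\mid H_{t-1})=p(\cdot\mid Y_{t-1},Z)$ for a single unknown kernel $p$.

**Theorem 1 (Identifiability).** *Under (A1)–(A3), for $1\le t<T$,*
$$
\kappa(y,z)=\mathrm{pr}(N_0=1\mid Y_0=y,Z=z),\qquad
p_t(dy\mid H_{t-1})=\frac{Q_t(dy\mid H_{t-1})}{\kappa(y,Z)\,\nu_t(H_{t-1})}. \tag{2}
$$
*Hence the joint law of $\min(X,T+1)$ and $H_{\min(X,T)-1}$ is identified, and*
$$\mathrm{pr}(X=t+1\mid X>t,H_{t-1})=1/\nu_t.$$
*If (A4) also holds, the law of the entire disease process is identified, already when $T=2$.*

The proof is in Section S.1. The last display says that the hazard in the whole cohort is the harmonic mean of the risks of those patients who were just diagnosed. It does not use the number of patients still under observation, which is the quantity that informative exit distorts.

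### 2.2 A worked example

Take $T=2$, no covariates, and a binary measure for which $1$ means impaired. Let
$$\mathrm{pr}(Y_0=1)=\tfrac12,\quad \kappa(0)=0.1,\quad \kappa(1)=0.4,\quad p_1(1\mid0)=\tfrac13,\quad p_1(1\mid1)=\tfrac23.$$
Patients with $X=2$ miss the second visit with probability $1/2$ if $Y_0=0$ and $5/6$ if $Y_0=1$. Nobody else leaves early.

Then $Q_1(1\mid0)=2/3$ and $Q_1(1\mid1)=8/9$. These give $\nu_1(0)=5$ and $\nu_1(1)=10/3$, whose reciprocals are the true hazards $0.2$ and $0.3$. The large-sample limits of three analyses are as follows.

| | $\mathrm{pr}(X=2)$ | $E(Y_0\mid X=2)$ |
|---|---|---|
| Truth | 0.18 | 1/2 |
| Complete cases | not estimated | 1/4 |
| Adjustment for exit that depends on $Y_0$ only | 0.07 | 2/7 |
| Formula (2) | 0.18 | 1/2 |

Since $E(Y_0\mid X=1)=0.8$, both standard analyses overstate the decline over the last interval by more than 70%.

### 2.3 Two alternatives to stable risk

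Assumption (A2) can fail because risk drifts over time, or because $Y_t$ measures the patient's condition with error. Each case admits its own identification result (proofs in Section S.2).

Under the conditional independence assumption of Zhang et al. (2025), proportional hazards with a free baseline are enough. Diagnoses may then be missed in the first interval too, so we allow $C=0$, with $H_0$ still recorded.

**Proposition 1 (Free baseline hazard).** *Suppose that $C\perp(Y_0,Y_1,\dots)\mid X,Z$ and that (A3) holds. For $t<T$, suppose that $\mathrm{pr}(\Delta=1\mid X=t+1,Z)>0$, that*
$$\mathrm{pr}(X=t+1\mid X>t,H_t)=\lambda_t(Z)\,\kappa(Y_t,Z)\in(0,1)$$
*for unknown positive functions $\lambda_t$ and $\kappa$, and that $\kappa_t$ is nondegenerate given $X>t$ and $Z$. Then $\mathrm{pr}(X=x\mid Z)$ is identified for $x\le T-1$.*

For measurement error, work within a covariate stratum. Let a hidden stage follow a time-homogeneous Markov chain on a known number $r\ge2$ of states, with initial law $\mu$ and substochastic transition matrix $\mathbf P$. The probabilities of diagnosis are $\boldsymbol\kappa=\mathbf 1-\mathbf P\mathbf 1$. Given the stages and $X$, the measurements are independent and take values in a finite set, with law $b_j$ in stage $j$. Write $b(y)=\{b_1(y),\dots,b_r(y)\}$.

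**Proposition 2 (Measurement error).** *Let $T\ge3$ and assume (A1). Consider the models in which $\mu$, $\boldsymbol\kappa$ and all $b(y)$ have positive entries, $\mathbf P$ is invertible, and there are $r+1$ values of $y$ such that any $r$ of the corresponding vectors $b(y)$ are linearly independent. Within this class, $(\mu,\mathbf P,b_1,\dots,b_r)$ is identified up to relabeling of the stages.*

The rest of the paper develops estimation under (A1)–(A3).

## 3 An efficient estimator without a model for study exit

### 3.1 Development of the estimator

Fix $x\le T$ and a bounded function $a$, and consider
$$\psi=E\{a(H_0)I(X=x)\}.$$
The survival curve, the curve of decline $x\mapsto E(Y_0\mid X=x)$, and least squares regressions of $Y_0$ on $(X,Z)$ over the study period are smooth functions of finitely many such quantities. For $x=1$ we use the sample mean of $a(H_0)N_0$. From now on let $m=x-1\ge1$.

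Define
$$U_t=\mathrm{pr}(X=x\mid X>t,H_{t-1}),\qquad V_t=\mathrm{pr}(X=x\mid X>t,H_t).$$
Then $V_m=\kappa_m$, and $V_t=(1-\kappa_t)U_{t+1}$ for $t<m$. Put $R_0=V_0$ and $R_t=(V_t-U_t)/\kappa_t$ for $1\le t\le m$. Theorem 1 gives
$$
\psi=E(aR_0),\qquad E(N_0-\kappa_0\mid H_0)=0,\qquad E(R_t\mid N_t=1,H_{t-1})=0\quad(1\le t\le m). \tag{3}
$$
So each $U_t$ is a regression among the patients diagnosed right after visit $t$, with weights $1/\kappa_t$. No equation in (3) involves the exit mechanism.

We next remove the first-order effect of errors in these regressions. For $t\ge1$, the derivative of $R_t$ with respect to $U_t$ is $-1/\kappa_t$. Its derivatives with respect to $U_{t+1}$ (for $t<m$) and $\kappa_t$ are $A_t$ and $B_t$, where
$$
A_0=1-\kappa_0,\quad B_0=-U_1,\qquad A_t=\frac{1-\kappa_t}{\kappa_t},\quad B_t=\frac{U_t-U_{t+1}}{\kappa_t^2}\quad(t\ge1),
$$
and $U_{m+1}=0$. Set $w_0=a(H_0)$. Define $w_t=N_t\omega_t(H_{t-1})$ and $\alpha(H_0)$ by requiring, for all bounded $f$,
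$$
E\{w_t\nu_tf(H_{t-1})\}=E\{w_{t-1}A_{t-1}f(H_{t-1})\},\qquad 1\le t\le m, \tag{4}
$$
$$
E\{\alpha(H_0)f(Y_0,Z)\}=\sum_{t=0}^mE\{w_tB_tf(Y_t,Z)\}. \tag{5}
$$
Each equation defines its unknown as a ratio of densities. The solution of (4) is $\omega_t=a/\pi_t$, since both sides then equal $E\{aI(X>t)f(H_{t-1})\}$. The influence function will be
$$
\phi=\sum_{t=0}^mw_tR_t+\alpha(H_0)(N_0-\kappa_0)-\psi. \tag{6}
$$

We use the following regularity conditions, in which $M$ is a constant.

- **(C1)** $Y_t\in[0,1]^d$ and $Z\in[0,1]^q$. The law of $H_0$ and the kernels $p_t$ have densities between $1/M$ and $M$, and $1/M\le\kappa\le1-1/M$.
- **(C2)** $\pi_t\ge1/M$.
- **(C3)** The function $\kappa$, and the functions $h\mapsto p_t(y\mid h)$ for all $y$ and $t$, have Hölder norm of order $s$ at most $M$.
- **(C4)** Given $\min(X,T+1)$ and $H_{\min(X,T)-1}$, each exit time $c<\min(X,T+1)$ has probability at least $1/M$.

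Under (C1) and (C2), $\omega_t$ and $\alpha$ are bounded. Neither the exit mechanism nor the density of $H_0$ needs to be continuous. Condition (C4) is used only for lower bounds.

### 3.2 Implementation

Let $D=q+dm$ be the dimension of $H_{m-1}$, and suppose $s>D/2$. On a unit cube of the relevant dimension, let $\mathcal F_J$ be the piecewise polynomials of degree $\lceil s\rceil-1$ on the regular partition into cubes of side $1/J$. Choose
$$J_1\asymp(n/\log n)^{1/(2s+D)},\qquad J_2\asymp n^\gamma,\qquad \frac1{2s}<\gamma<\frac1D,$$
with $J_2$ a multiple of $J_1$.

**Algorithm 1.**

1. Split the sample into $m+3$ equal folds, discarding any remainder. Call them the pilot fold, folds $0,\dots,m$, and fold $*$. Write $\mathbb P_t$ and $\mathbb P_*$ for means over folds $t$ and $*$.
2. On the pilot fold, fit the following by least squares in $\mathcal F_{J_1}$. Regress $N_0$ on $H_0$ to obtain $\tilde\kappa$. Then, for $t=m,\dots,1$, use the patients with $N_t=1$: regress $\tilde V_t$ on $H_{t-1}$ with weights $1/\tilde\kappa_t$ to obtain $\tilde U_t$, and regress $1/\tilde\kappa_t$ on $H_{t-1}$ to obtain $\tilde\nu_t$. A tilde on $V_t$, $R_t$, $A_t$ or $B_t$ denotes substitution of these fits.
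3. Set $\hat w_0=a(H_0)$. For $t=1,\dots,m$, find $\hat w_t=N_t\hat\omega_t(H_{t-1})$ with $\hat\omega_t\in\mathcal F_{J_2}$, and then find $\hat\alpha\in\mathcal F_{J_2}$, such that for all $f\in\mathcal F_{J_2}$,
$$
\begin{aligned}
\mathbb P_t\{\hat w_t\tilde\nu_tf(H_{t-1})\}&=\mathbb P_{t-1}\{\hat w_{t-1}\tilde A_{t-1}f(H_{t-1})\},\\
\mathbb P_*\{\hat\alpha f(Y_0,Z)\}&=\sum_{t=0}^m\mathbb P_t\{\hat w_t\tilde B_tf(Y_t,Z)\}.
\end{aligned}\tag{7}
$$
4. Compute
$$
\sum_{t=0}^m\mathbb P_t(\hat w_t\tilde R_t)+\mathbb P_*\{\hat\alpha(N_0-\tilde\kappa_0)\}. \tag{8}
$$
5. Let $\hat\psi$ be the average of (8) over the $m+3$ cyclic rotations of the folds.

If a step is undefined, set $\hat\psi=0$; this event has probability tending to zero. Each patient takes every role once. Let $\hat\xi_i$ be the sum of the terms that patient $i$ contributes inside the means in (8) over all rotations, so that $\hat\psi$ is the mean of the $\hat\xi_i$. Put $\hat\phi_i=\hat\xi_i-\hat\psi$.

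### 3.3 Properties of the estimator

**Theorem 2 (Asymptotic normality and semiparametric efficiency).** *Assume (A1)–(A3) and (C1)–(C3), with $s>D/2$.*

*(i) We have*
$$\hat\psi-\psi=n^{-1}\sum_{i=1}^n\phi_i+o_P(n^{-1/2}),\qquad n^{-1}\sum_i(\hat\phi_i-\phi_i)^2=o_P(1).$$
*Hence $\sqrt n(\hat\psi-\psi)\to N(0,E\phi^2)$ in distribution, and $n^{-1}\sum_i\hat\phi_i^2$ estimates the variance consistently. Moreover, $\hat\psi-\psi=O_P(n^{-1/2})$ uniformly over all laws that satisfy the assumptions with the same constants.*

*(ii) If (C4) also holds, then $\phi$ is the efficient influence function, and $\hat\psi$ is regular and semiparametrically efficient. The efficiency bound is unchanged if exit is known to satisfy (1).*

The proof is in Sections S.3 and S.5. Efficiency here does not depend on a correct working model. The smoothness requirement is the price of leaving exit unrestricted, as the next result shows (proof in Section S.6).

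**Theorem 3 (The threshold is sharp).** *Let $D=q+d(T-1)$ and $0<s<D/2$. For $M$ large enough, there is $c_0>0$ such that*
$$
\liminf_{n\to\infty}\ \inf_{\check\psi}\ \sup\ \mathrm{pr}\left\{|\check\psi-\mathrm{pr}(X=T)|\ge c_0\,n^{-2s/(2s+D)}\right\}>0.
$$
*The infimum is over all estimators, and the supremum is over laws that satisfy (1), (A1)–(A3) and (C1)–(C3). The displayed rate is slower than $n^{-1/2}$.*

The structural ingredients cannot simply be removed either (proof in Section S.5).

**Proposition 3 (Each ingredient is needed).** *Take any law that satisfies (A1)–(A3), (C1), (C2) and (C4), with $\kappa_1$ nondegenerate given $X>1$ and $H_0$. At this law, $\mathrm{pr}(X=2)$ ceases to be identified after any one of these changes:*

*(a) the measurements after baseline are discarded;*

*(b) $\pi_1$ is allowed to depend on $Y_1$;*

*(c) the risk in (A2) is multiplied by an unknown visit-specific constant.*

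Decline may be fastest further from diagnosis than the study can follow anyone. Under (A4), the same algorithm reaches such horizons. For every $t\ge1$, in the expressions attached to $w_t$ or $\mathbb P_t$ and in the pilot fits of $U_t$ and $\nu_t$, make the replacements
$$
N_t\to\Delta I(W\ge2),\qquad H_{t-1}\to(Y_{W-2},Z),\qquad H_t\text{ and }(Y_t,Z)\to(Y_{W-1},Z). \tag{9}
$$
Each step then uses the last two visits of every diagnosed patient who attended at least two.

**Theorem 4 (Beyond follow-up).** *Assume (A1)–(A4) and (C1)–(C3), with $T\ge2$ and $s>(q+d)/2$. Fix any $x\ge2$, possibly larger than $T$. With the replacements (9) and $D=q+d$, the conclusions of Theorem 2(i) hold. Under (C4), the estimator is also semiparametrically efficient in the model (A1)–(A4).*

The proof is in Section S.7.

### 3.4 Regression, and a test of conditional independence

Let $Y$ be one coordinate of $Y_0$, and let $e(X,Z)$ be a bounded vector of $k$ regressors with $E\{ee^{\mathrm T}I(X\le T)\}$ nonsingular. Define
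$$
\beta=[E\{ee^{\mathrm T}I(X\le T)\}]^{-1}E\{eYI(X\le T)\}.
$$
If $E(Y\mid X,Z)$ is linear in $e$, then $\beta$ is its coefficient vector. Let $\hat\beta$ be obtained by estimating each expectation as above, and let $\hat\beta_{\rm cc}$ be the complete case least squares estimator. Let $\Sigma$ be the variance of the difference of their influence functions, and $\hat\Sigma$ its empirical version.

**Corollary 1.** *Under the assumptions of Theorem 2 for $x=T$, $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero. Suppose $\Sigma$ is nonsingular. If the regression is linear and $C\perp Y\mid X,Z$, then*
$$n(\hat\beta-\hat\beta_{\rm cc})^{\mathrm T}\hat\Sigma^{-1}(\hat\beta-\hat\beta_{\rm cc})\to\chi^2_k$$
*in distribution. The statistic diverges in probability whenever the complete case limit differs from $\beta$.*

Zhang et al. (2025) compare two estimators in this way to test noninformative censoring, while maintaining $C\perp Y\mid X,Z$. Given stable risk and a linear regression, Corollary 1 tests that maintained assumption.

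## 4 Discussion

Repeated measurements allow an analyst to exchange an assumption about why patients leave for an assumption about the disease. Under stable risk there is no need to choose between exit driven by the approach of diagnosis and exit driven by earlier results, or to model either.

Stable risk is itself a substantive assumption, and Proposition 3 shows that some violations leave no trace in the data. It is most plausible when $Y_t$ is a rich description of the patient's condition. Small violations have small effects: if the true hazard at visit $t$ is within a factor $e^{\pm\epsilon}$ of $\kappa_t$, the argument of Section S.1 shows that (2) is within a factor $e^{\pm2\epsilon}$ of the true kernel.

There are other limits. Precision is governed by the number of diagnosed patients, and the weights $1/\kappa$ are large where risk is low. Theorem 4 concerns a fixed horizon, and its constants may grow with that horizon. Propositions 1 and 2 establish identification only. The case $s=D/2$ is left open, and we have not studied the estimator's finite-sample behavior.

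## Supplementary Material

### S.1 Proof of Theorem 1

Since $C\ge1$, we have $N_0=I(X=1)$. Assumption (A2) at $t=0$ gives the first formula in (2). By (A3), this determines $\kappa_t$ almost surely on $\{X>t\}$.

By (A1) and (A2),
$$
\mathrm{pr}(N_t=1,H_{t-1}\in dh,Y_t\in dy)=\pi_t(h)\,\mathrm{pr}(X>t,H_{t-1}\in dh)\,p_t(dy\mid h)\,\kappa(y,z).
$$
Because $\pi_t$ and $\kappa$ are positive, the laws of $H_{t-1}$ on $\{N_t=1\}$ and on $\{X>t\}$ have the same null sets. Conditioning on $h$ cancels $\pi_t$ and gives
$$Q_t(dy\mid h)=\frac{\kappa(y,z)\,p_t(dy\mid h)}{\int\kappa(y',z)\,p_t(dy'\mid h)}.$$
Dividing by $\kappa$ and integrating yields $\nu_t=1/\int\kappa\,dp_t$. This proves the second formula in (2) and the formula for the hazard.

The law of $H_0$, the risk $\kappa$ and the kernels $p_t$ determine the stated joint law. Under (A4), $p=p_1$ is determined almost everywhere under the law of $(Y_0,Z)$. Overlap then determines it at every visit. ∎

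### S.2 Proofs of Propositions 1 and 2

*Proposition 1.* Condition on $Z$ throughout. Complete cases identify the law of $H_t$ given $X=t+1$ for every $t<T$. The law of $Y_0$ given $X=1$ has density proportional to $\kappa$ with respect to the law of $Y_0$. So $\kappa$ is identified up to a factor, which we absorb into $\lambda_t$.

The law of $H_t$ given $X>t$ is proportional to $1/\kappa_t$ times its law given $X=t+1$, and so is identified too. For $t\le T-2$ we therefore know
$$
\theta_+=E(\kappa_t\mid X=t+1),\qquad \theta=E(\kappa_t\mid X>t),\qquad \theta_-=E(\kappa_t\mid X>t+1).
$$
Nondegeneracy gives $\theta_+=E(\kappa_t^2\mid X>t)/\theta>\theta$. Now $\theta$ is a convex combination of $\theta_+$ and $\theta_-$, with the hazard as the weight on $\theta_+$. Hence $\theta_+\ne\theta_-$ and
$$\mathrm{pr}(X=t+1\mid X>t)=\frac{\theta-\theta_-}{\theta_+-\theta_-}.\qquad∎$$

*Proposition 2.* The argument is a projective version of the diagonalization used for latent class models (Hu 2008; see also Allman et al. 2009). The modification is needed because exit distorts the joint law of the earlier measurements.

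Let $\mathbf B$ be the matrix with rows $b_j$, which has rank $r$. Put $\mathbf D_y=\mathrm{diag}\{b(y)\}$ and $\mathbf K=\mathrm{diag}(\boldsymbol\kappa)$. By (A1), $Q_t$ is the law of $Y_t$ given $X=t+1$ and $H_{t-1}$. As row vectors,
$$
Q_1(\cdot\mid y_0)\propto\mu\mathbf D_{y_0}\mathbf{PKB},\qquad
Q_2(\cdot\mid y_0,y)\propto\mu\mathbf D_{y_0}\mathbf P\mathbf D_y\mathbf{PKB}.
$$
The vectors $Q_1(\cdot\mid y_0)$ span the row space of $\mathbf B$. They include $r+1$ vectors of which any $r$ are independent. The automorphism
$$L_y:\ v\mathbf B\mapsto v\mathbf K^{-1}\mathbf D_y\mathbf{PKB}$$
of this space sends $Q_1(\cdot\mid y_0)$ to a multiple of $Q_2(\cdot\mid y_0,y)$. An automorphism is determined up to a scalar by the lines to which it sends $r+1$ such vectors. So each $L_y$ is identified up to a scalar.

Fix $y'$. The maps $L_{y'}^{-1}\circ L_y$ send $v\mathbf B$ to $v\mathbf D_y\mathbf D_{y'}^{-1}\mathbf B$. No two rows of $\mathbf B$ are proportional, so the common eigenvectors of these maps are exactly the multiples of the $b_j$. Normalizing them to sum to one identifies $\mathbf B$ up to the order of its rows.

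The law of $Y_0$ is $\mu\mathbf B$, and its sublaw on $\{X=1\}$ is $\mu\mathbf{KB}$. These identify $\mu$ and $\mathbf K$. Then $L_y$ identifies $\mathbf P$ up to a scalar, and $\mathbf{P1}=\mathbf 1-\boldsymbol\kappa$ fixes the scalar. ∎

### S.3 Proof of Theorem 2(i)

Write $\|f\|$ for the Lebesgue $L_2$ norm, and $\delta_n=(\log n/n)^{s/(2s+D)}$. Since $s>D/2$, we have $\delta_n^2=o(n^{-1/2})$. Also $J_2^{-s}=o(n^{-1/2})$ and $J_2^D\log n/n\to0$.

Besides (3)–(5) and the bounds on $\kappa$, the proof uses two facts.

- The densities of $H_0$, and of $H_t$ on $\{N_t=1\}$, are bounded above and away from zero.
- The functions $\kappa$, $U_t$ and $\nu_t$ have bounded Hölder norms. This follows from $\nu_t=1/\int\kappa\,dp_t$ and, by backward induction, from $U_t=\int V_t\,dp_t$. By Taylor's theorem, each is uniformly within $O(J^{-s})$ of $\mathcal F_J$.

*Step 1: two empirical bounds.* Every regressor has dimension at most $D$. On each cube of either partition, use the monomial basis rescaled to the unit cube, and divide the Gram matrix by the volume of the cube. The population matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. Bernstein's inequality and a union bound show that, with probability tending to one, the same holds for all the empirical matrices. On that event, every empirical norm used below is equivalent to $\|\cdot\|$ on $\mathcal F_J$.

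Next let $\zeta$ be a bounded variable that vanishes when the argument of $f$ is unobserved. Expanding $f$ in an orthonormal basis and applying the Cauchy–Schwarz inequality gives, for any fold mean $\mathbb P$,
$$
\sup_{f\in\mathcal F_{J_2},\,\|f\|\le1}|(\mathbb P-E)(\zeta f)|=O_P\{(J_2^D/n)^{1/2}\}=o_P(1). \tag{S.1}
$$

*Step 2: the pilot fits have uniform error $O_P(\delta_n)$.* Suppose this holds for $\tilde\kappa$ and $\tilde V_t$. Let $U_t^\circ\in\mathcal F_{J_1}$ be uniformly within $O(\delta_n)$ of $U_t$.

On each cube, the coefficients of $\tilde U_t-U_t^\circ$ solve a linear system. After division by the volume, its matrix is uniformly positive definite by Step 1. Its right side is the similarly normalized empirical mean of the basis functions times
$$N_t(\tilde V_t-U_t^\circ)/\tilde\kappa_t=N_t\{R_t+O_P(\delta_n)\}.$$
The part involving $R_t$ has mean zero by (3). By Bernstein's inequality it is $O_P\{(J_1^D\log n/n)^{1/2}\}=O_P(\delta_n)$, uniformly over cubes. Thus $\|\tilde U_t-U_t\|_\infty=O_P(\delta_n)$.

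The same argument with residual $N_0-\kappa_0$ gives the rate for $\tilde\kappa$ and starts the induction. With residual $1/\kappa_t-\nu_t$, it gives the rate for $\tilde\nu_t$.

*Step 3: the weights are consistent.* We show by induction on $t$ that
$$
\mathbb P_t(\hat w_t-w_t)^2=o_P(1),\qquad\text{and then}\qquad \mathbb P_*(\hat\alpha-\alpha)^2=o_P(1). \tag{S.2}
$$
For $t=0$ there is nothing to prove. For $t\ge1$, let $\omega_t^\circ$ be obtained by averaging $\omega_t$ over each fine cube. It is bounded, and $\|\omega_t^\circ-\omega_t\|\to0$ because $\omega_t\in L_2$. Taking $f=\hat\omega_t-\omega_t^\circ$ in (7) gives
$$
\mathbb P_t(N_t\tilde\nu_tf^2)=\mathbb P_{t-1}(\hat w_{t-1}\tilde A_{t-1}f)-\mathbb P_t(N_t\omega_t^\circ\tilde\nu_tf).
$$
On the right, replace $\hat w_{t-1},\tilde A_{t-1},\omega_t^\circ,\tilde\nu_t$ by $w_{t-1},A_{t-1},\omega_t,\nu_t$. By the Cauchy–Schwarz inequality, Steps 1 and 2, and the induction hypothesis, this costs $o_P(1)\|f\|$. By (4), what remains is
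$$(\mathbb P_{t-1}-E)(w_{t-1}A_{t-1}f)-(\mathbb P_t-E)(w_t\nu_tf),$$
which is $o_P(1)\|f\|$ by (S.1). The left side is at least a positive constant times $\|f\|^2$. Hence $\|f\|=o_P(1)$, which proves the first claim. The second follows in the same way from (5) and the second equation in (7).

*Step 4: expansion.* Put $u_t=\tilde U_t-U_t$, $v=\tilde\kappa-\kappa$ and $v_t=v(Y_t,Z)$. Taylor's theorem at the pilot values gives, uniformly,
$$
\tilde R_t=R_t+\tilde A_tu_{t+1}-u_t/\tilde\kappa_t+\tilde B_tv_t+O_P(\delta_n^2),
$$
where $u_0=u_{m+1}=0$. The empirical $L_1$ norms of the weights are $O_P(1)$ by (S.2). So (8) equals
$$
\begin{aligned}
&\sum_{t=0}^m\mathbb P_t(\hat w_tR_t)+\mathbb P_*\{\hat\alpha(N_0-\kappa_0)\}\\
&\quad+\sum_{t=1}^m\left\{\mathbb P_{t-1}(\hat w_{t-1}\tilde A_{t-1}u_t)-\mathbb P_t(\hat w_tu_t/\tilde\kappa_t)\right\}\\
&\quad+\left\{\sum_{t=0}^m\mathbb P_t(\hat w_t\tilde B_tv_t)-\mathbb P_*(\hat\alpha v_0)\right\}+o_P(n^{-1/2}).
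\end{aligned}\tag{S.3}
$$
Since $\mathcal F_{J_1}\subset\mathcal F_{J_2}$, both $u_t$ and $v$ are uniformly within $O(J_2^{-s})=o(n^{-1/2})$ of $\mathcal F_{J_2}$. By (7), the last braces in (S.3) are $o_P(n^{-1/2})$. By (7) and Step 2, the $t$th term on the second line is
$$
\mathbb P_t\{\hat w_tu_t(\tilde\nu_t-1/\tilde\kappa_t)\}+o_P(n^{-1/2})=\mathbb P_t\{\hat w_tu_t(\nu_t-1/\kappa_t)\}+o_P(n^{-1/2}).
$$

Condition on the pilot fold, on folds $0,\dots,t-1$, and on $(N_t,N_tH_{t-1})$ for the patients in fold $t$. This fixes $\hat w_t$ and $u_t$. The values $Y_t$ of the patients with $N_t=1$ remain independent draws from $Q_t$. The last empirical mean therefore has conditional mean zero and conditional variance $O_P(\delta_n^2/n)$. So the second line of (S.3) is $o_P(n^{-1/2})$.

Under the same conditioning, $\mathbb P_t\{(\hat w_t-w_t)R_t\}$ has mean zero by (3), and variance $o_P(1/n)$ by (S.2). The same is true of $\mathbb P_*\{(\hat\alpha-\alpha)(N_0-\kappa_0)\}$, given the other folds and the values of $H_0$ in fold $*$. Hence (8) equals
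$$
\sum_{t=0}^m\mathbb P_t(w_tR_t)+\mathbb P_*\{\alpha(N_0-\kappa_0)\}+o_P(n^{-1/2}).
$$
Averaging over rotations turns each fold mean into a full-sample mean, which gives the expansion. The convergence of the $\hat\phi_i$ follows from (S.2) and Step 2.

All bounds above are uniform over the class, except the convergence of the cube averages in Step 3. Using only their boundedness gives (S.2) with a uniform $O_P(1)$ in place of $o_P(1)$. Step 4 then gives the uniform $O_P(n^{-1/2})$ bound. ∎

### S.4 A lemma on exit mechanisms

Call the law of $\{\min(X,T+1),H_{\min(X,T)-1}\}$ the *disease law*. The lower bounds rest on the following lemma.

**Lemma 1.** *Start from a law that satisfies (A1), (A2), (C1), (C2) and (C4). Take a new disease law and a new observed-data law whose densities are uniformly close enough to the original ones. Suppose the two new laws agree on the distribution of $\{H_0,I(X=1)\}$. Then some exit mechanism makes the new disease law generate the new observed-data law. If the original mechanism satisfies (1) and the new pair satisfies (A1), the new mechanism can be chosen to satisfy (1).*

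*Proof.* Let $f_x$ be the density of the history on $\{X=x\}$, where $x=T+1$ stands for $X>T$. Let $f_{x,c}$ be its density on $\{X=x,C=c\}$, for $c<x$. Let $o_w^\delta$ be the density of $H_{w-1}$ on $\{W=w,\Delta=\delta\}$. All these are bounded above and away from zero. Primes denote the new laws, and $[\,\cdot\,]_c$ integrates out $y_c,y_{c+1},\dots$.

We need nonnegative functions $f'_{x,c}$ with
$$
\sum_{c<x}f'_{x,c}=f'_x-o^{1\prime}_x\quad(x\le T),\qquad
\sum_{c\le T}f'_{T+1,c}=f'_{T+1},\qquad
\sum_{x>c}[f'_{x,c}]_c=o^{0\prime}_c. \tag{S.4}
$$
The equation for $x=1$ holds by assumption. For $2\le x\le T$, put $f'_{x,c}=f_{x,c}f'_x/f_x$ when $c\le x-2$, and define $f'_{x,x-1}$ by the first equation in (S.4). Put
$$\rho_c=o^{0\prime}_c-\sum_{c<x\le T}[f'_{x,c}]_c.$$
These functions are uniformly close to $f_{x,c}$ and $[f_{T+1,c}]_c$, so they are positive.

It remains to divide $f'_{T+1}$ among the exit times. Set $G_T=f'_{T+1}$ and, for $c=T,\dots,1$, set
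$$f'_{T+1,c}=G_c\,\rho_c/[G_c]_c,\qquad G_{c-1}=G_c-f'_{T+1,c}.$$
Then $[f'_{T+1,c}]_c=\rho_c$, which is the third equation in (S.4). Moreover,
$$[G_c]_c-\rho_c=[f'_{T+1}]_c-\sum_{j\ge c}[\rho_j]_c.$$
For $c\ge2$, the right side is uniformly close to the original density of $H_{c-1}$ on $\{X>T,C<c\}$. It is therefore positive, and so is $G_{c-1}$. For $c=1$, the right side is the difference between the two new densities of $H_0$, which is zero. Thus $G_0=0$, and the second equation in (S.4) holds.

Finally, suppose the original mechanism satisfies (1) and the new pair satisfies (A1). For $x\le T$, the exit probabilities at $c\le x-2$ are unchanged. The probability at $c=x-1$ is free of $y_{x-1}$ by (A1). So (1) holds on $\{X\le T\}$. On $\{X>T\}$, the value of $X$ is neither observed nor restricted by (A1)–(A3). Setting $X=T+C$ there makes $C$ a function of $X$, so (1) holds on that event too. ∎

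### S.5 Proofs of Theorem 2(ii) and Proposition 3

We use the following standard result (van der Vaart 1998, Theorem 25.20 and Lemma 25.23). Suppose a functional has derivative $E(\phi g)$ along submodels with scores $g$, and $\phi$ lies in the closure of a linear space of such scores. Then $\phi$ is the efficient influence function. The limit law of every regular estimator is a convolution with $N(0,E\phi^2)$, and an estimator with influence function $\phi$ is regular and efficient.

*The derivative.* Consider any submodel with $dP_\epsilon/dP=1+\epsilon g+O(\epsilon^2)$ uniformly, where $g$ is bounded. By (2), $\kappa$ and the $U_t$ change uniformly by $O(\epsilon)$. Keep $w_t$ and $\alpha$ at their values under $P$, and put
$$\Xi_\epsilon=\sum_{t=0}^mw_tR_{t,\epsilon}+\alpha(N_0-\kappa_{0,\epsilon}).$$
Applying (3) under $P_\epsilon$ gives $\psi_\epsilon=E_\epsilon\Xi_\epsilon$. We have $\Xi_\epsilon-\Xi_0=O(\epsilon)$ uniformly. By (4) and (5), the first-order terms in $E(\Xi_\epsilon-\Xi_0)$ cancel, leaving $O(\epsilon^2)$. Hence
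$$\psi_\epsilon=\psi+\epsilon E(\phi g)+O(\epsilon^2).$$

*The scores.* Generate a record in four steps:

1. draw $H_0$;
2. draw $N_0$;
3. draw the rest of the record, except $Y_{W-1}$ when $\Delta=1$ and $W\ge2$;
4. draw that last measurement, if any, from $Q_{W-1}$.

Leave the third step unchanged. Tilt the law of $H_0$ by $e^{\epsilon\tau_0}$, add $\epsilon\tau_*$ to the logit of $\kappa$, and tilt each $Q_t$ by $e^{\epsilon\tau_t(H_t)}$, renormalizing the tilted laws. Here $\tau_0$ is bounded, and $\tau_*$ and the $\tau_t$, $t\ge1$, are polynomials.

Define the new disease law by (2). For small $\epsilon$, the new pair satisfies (A1)–(A3), and (C1)–(C3) with a larger constant. Lemma 1 places it in the model, and within (1) if the true mechanism satisfies (1). The score is
$$
\tau_0-E\tau_0+\tau_*(N_0-\kappa_0)+\sum_{t\ge1}N_t\{\tau_t-E(\tau_t\mid N_t=1,H_{t-1})\}. \tag{S.5}
$$
These scores form a linear space. Polynomials are dense in $L_2$, so its closure contains the function obtained from $\tau_0=aV_0$, $\tau_*=\alpha$, $\tau_t=\omega_tR_t$ for $1\le t\le m$, and $\tau_t=0$ for $t>m$. That function is $\phi$. ∎

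*Proposition 3.* For (a), tilt only $Q_1$, by $e^{\epsilon/\kappa_1}$ with small $\epsilon>0$, and apply Lemma 1 as above. The law of $(H_0,W,\Delta)$ is unchanged. By nondegeneracy, $\nu_1$ strictly increases. So $\mathrm{pr}(X=2)=E\{(1-\kappa_0)/\nu_1\}$ strictly decreases.

For (b), apply Lemma 1 to this new disease law and the *original* observed-data law. Assumption (A2) still holds. Each ratio $o^1_{t+1}/f'_{t+1}$, $t\ge1$, differs from $\pi_t$ by a factor that depends only on $H_1$. So (A1) fails only at $t=1$.

For (c), multiply the risk after visit 1 by $1+\epsilon$, keep the kernels $p_t$ and the observed-data law, and apply Lemma 1. Then $\pi_1$ is divided by $1+\epsilon$, and each later $\pi_t$ is multiplied by a function of $H_1$. So (A1) still holds, while $\mathrm{pr}(X=2)$ is multiplied by $1+\epsilon$. ∎

### S.6 Proof of Theorem 3

Let $m=T-1$, and write $h$ for a value of $H_{m-1}\in[0,1]^D$. Start from the following law. The variable $H_0$ is uniform, every $p_t$ is uniform, and $C$ is uniform on $\{1,\dots,T\}$ and independent of everything else. The risk $\kappa$ is a smooth nonconstant function of $y$ alone, with values in $[1/4,3/4]$. Put
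$$\bar\kappa=\int\kappa,\qquad \chi=1/\kappa-1/\bar\kappa,\qquad \bar\chi=\int\chi.$$
Then $\int\kappa\chi=0$, and $\bar\chi>0$ by Jensen's inequality.

Partition $[0,1]^D$ into cubes of side $\eta$. Fix a nonzero smooth function with integral zero and compact support inside the unit cube, and let $\zeta_j$ be its rescaled copy on cube $j$. For independent uniform signs $\sigma_j$, put $\Lambda=\sum_j\sigma_j\zeta_j$. Fix a small $\epsilon>0$. The two hypotheses are
$$b=0\qquad\text{and}\qquad b=\eta^s(\Lambda-\epsilon\Lambda^2).$$
Under either hypothesis, change only the following densities, in the notation of Lemma 1:
$$
p'_m(y\mid h)=\frac{1+b(h)\chi(y)}{1+b(h)\bar\chi},\qquad
o^{1\prime}_T=o^1_T\,(1+\epsilon\Lambda)(1+b\chi),\qquad
o^{0\prime}_m=o^0_m-\epsilon\Lambda\int o^1_T\,dy.
$$
Since $o^1_T$ is proportional to $\kappa(y)$ and $\int\kappa\chi=0$, the new observed densities define a probability law with the same distribution of $(H_0,N_0)$. The ratio $o^{1\prime}_T/f'_T$ is free of $y$, so (A1) holds. The Hölder norm of $b$ is bounded uniformly in $\eta$. For small $\epsilon$ and $\eta$, Lemma 1 shows that all these laws belong to the stated class.

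*Separation.* Let $\ell(h)=\prod_{t<m}\{1-\kappa(y_t)\}$. Then
$$\mathrm{pr}(X=T)=\int\frac{\bar\kappa\,\ell(h)}{1+b(h)\bar\chi}\,dh.$$
We have $\int\ell\Lambda=O(\eta)$, while $\int\ell\Lambda^2$ is bounded away from zero. So for small $\eta$ and all signs, the target under the second hypothesis exceeds its value under the first by at least a constant times $\eta^s$.

*Closeness.* Average each $n$-sample law over the signs. Call the data *reduced* after deleting $Y_m$ for the patients with $N_m=1$. The reduced data have the same law under both hypotheses. Given the reduced data, the signs remain independent, because the likelihood of each record involves at most one sign.

The conditional laws of the deleted values are therefore products over cubes. Under the first hypothesis, each deleted value has density $\kappa/\bar\kappa$. Under the second, given the signs, it has density $(\kappa/\bar\kappa)(1+b\chi)$.

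Suppose a cube contains the history $H_{m-1}$ of just one record, and that record has $N_m=1$. The posterior law of its sign is proportional to $1+\epsilon\Lambda(h)$. Since
$$E_\sigma\{(1+\epsilon\Lambda)(\Lambda-\epsilon\Lambda^2)\}=E_\sigma(\Lambda-\epsilon^2\Lambda^3)=0,$$
the deleted value has the same conditional law under both hypotheses.

In any other cube, convexity bounds the conditional Kullback–Leibler divergence by a constant times $\eta^{2s}$ per record. The expected number of records that share a cube with another record is $O(n^2\eta^D)$. The divergence between the two mixtures is thus $O(n^2\eta^{D+2s})$.

Take $1/\eta$ to be the integer part of a large multiple of $n^{2/(D+2s)}$. Pinsker's inequality then bounds the total variation distance by $1/2$, so the two error probabilities of any test sum to at least $1/2$. An estimator that is accurate to less than half the separation tells the hypotheses apart. This proves the bound. Finally, $2s/(2s+D)<1/2$ exactly when $s<D/2$. ∎

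### S.7 Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Under (A4), $U_t$ depends only on $(Y_{t-1},Z)$, and all the $Q_t$ equal one kernel $Q\propto\kappa p$. So $Q$ is also the law of $Y_{W-1}$ given $\Delta I(W\ge2)=1$ and $(Y_{W-2},Z)$. Hence (3) holds after the replacements (9), for every $t\le m$, including $t\ge T$.

On that event, $(Y_{W-2},Y_{W-1},Z)$ has a density bounded above and away from zero. So (4) and (5) again define bounded weights. The functions $U_t$ and $\nu_t$ have bounded Hölder norms, as before. These are the only properties used in Section S.3, where each $t$ has its own fold. That proof therefore applies with $D=q+d$.

For efficiency, the derivative calculation in Section S.5 is unchanged. In (S.5), use the same polynomial $\tau(Y_{t-1},Y_t,Z)$ for every $t\ge1$. The perturbed disease law is then a homogeneous Markov chain. Apply Lemma 1 without its final relabeling, and continue the chain beyond the study period. The resulting law satisfies (A1)–(A4). The closure of these scores contains $\phi$, by taking $\tau=\sum_{t=1}^m\omega_tR_t$. ∎

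*Corollary 1.* The vector $\beta$ is a smooth function of finitely many quantities covered by Theorem 2(i) and of sample means for $x=1$. The delta method gives an asymptotically linear expansion, with influence values that are estimated consistently in mean square.

The complete case estimator is a smooth function of sample means of bounded variables, and its Gram matrix is nonsingular by (C2). Under the null hypothesis its limit is $\beta$. The central limit theorem and $\hat\Sigma\to\Sigma$ then give the chi-square limit. If the two limits differ, the statistic divided by $n$ converges in probability to a positive constant. ∎
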